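# Nonnegative Momentum Cannot Accelerate Koopman Path Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang et al. (2026) add Nesterov momentum to Koopman path matching in order to lower the discretization error of sampling. We determine how much it can gain when the regressions are solved exactly. We allow any monotone affine bridge, any time grid and nonnegative momentum of any memory length, provided that no look-ahead passes the next grid point. For the target $\mathcal N(0,s^2I_d)$, the least $W_2$ error of $N$ steps is exactly $(1-\cos^N\frac{\pi}{2N})s\sqrt d$, and it is attained without momentum. Our main result covers *every* compactly supported law smoothed by an isotropic Gaussian. The $W_2$ and MMD errors of each such sampler equal its Gaussian error up to factors independent of the sampler, so the order $1/N$ cannot be beaten on even one of these targets. The sign condition is sharp: for any $b>0$, momentum in $[-b,1)$ achieves $O(N^{-2})$.

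## 1. Introduction

A generative sampler is a composition of learned maps whose Perron–Frobenius operators should carry noise to data. Perron–Frobenius operator matching (Zhang et al., 2026) learns each map by regressing the next point of a noise-to-data bridge on the present one, a procedure called Koopman path matching (KPM). Its Nesterov variant regresses on an extrapolated point instead, and a smaller discretization error is listed among the benefits. The regression is retrained for the chosen momentum, so one may hope that a joint design of bridge, grid and momentum improves the rate.

Existing lower bounds do not settle this. Without momentum, KPM is the DDIM sampler (Song et al., 2021). Sabour et al. (2024, Theorem 3.1) found its optimal grid for an isotropic Gaussian. Jiao et al. (2025, 2026) showed that its trajectory error has order at most one for *some* target, on grids with log-SNR steps $O(1/N)$. For constant momentum, Wizadwongsa et al. (2023) proved that heavy-ball samplers have formal order one, and Kovachki and Stuart (2021) derived the modified equations of momentum methods.

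For general targets, Hurault et al. (2026) express the leading weak error of Euler's method as a time integral of signed terms, which a schedule might cancel. Such cancellation does occur for other samplers. With tuned schedules, Euler's method (Claustre et al., 2026) and the midpoint rule (Levy and Elad, 2026) can sample a Gaussian exactly.

We show that KPM with nonnegative momentum admits no such cancellation. The lower bound concerns the output law, holds for every $N$, and holds for each smoothed target separately, even when all parameters are tuned to that target. To our knowledge, a bound for each such target is new even for DDIM. The proof writes the sampler as a delay equation with a positive kernel and then finds a region in the tail where all of its errors point the same way.

Section 2 fixes the setting. Section 3 proves the lower bounds, computes the cost of constant momentum and constructs a faster sampler with negative momentum. Section 4 gives examples, and Section 5 concludes.

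## 2. Preliminaries

### 2.1 Koopman Path Matching with Momentum

Let $X\sim q$ and $Z\sim\mathcal N(0,I_d)$ be independent. An $N$-step **bridge** is $B_k=\alpha_kX+\beta_kZ$, where
$$0=\alpha_0\le\dots\le\alpha_N=1,\qquad 1=\beta_0\ge\dots\ge\beta_{N-1}>\beta_N=0 .$$
Given momentum weights $\eta_{kj}$ for $0\le j<k<N$, the look-ahead is
$$Y_k=B_k+\sum_{j<k}\eta_{kj}(B_{j+1}-B_j)=\tilde\alpha_kX+\tilde\beta_kZ .$$
The loss $\mathbb E|B_{k+1}-K_k(Y_k)|^2$ is minimized by $K_k(y)=\mathbb E[B_{k+1}\mid Y_k=y]$. The sampler forms its look-ahead in the same way:
$$x_0=z,\qquad y_k=x_k+\sum_{j<k}\eta_{kj}(x_{j+1}-x_j),\qquad x_{k+1}=K_k(y_k).\tag{1}$$
Write $S(z)=x_N$, and let $q_S$ be the law of $S(Z)$. We use two conditions.

- **(H1)** *Nonnegative momentum:* all $\eta_{kj}\ge0$.
- **(H2)** *No overshoot:* $\tilde\beta_k>0$ and $\tilde\alpha_k/\tilde\beta_k\le\alpha_{k+1}/\beta_{k+1}$, where $\alpha_N/\beta_N=\infty$.

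The **straight bridge** has $\alpha_k=t_k$ and $\beta_k=1-t_k$. **One-step momentum** uses only $\eta_k=\eta_{k,k-1}$. Algorithms 1 and 2 of Zhang et al. (2026) use one-step momentum in $[0,1)$ on a uniform grid, and on the straight bridge this satisfies (H1) and (H2). In (1) the first step has no momentum, in training and in sampling alike. Section 4 discusses other starts.

Define the denoiser $D_\ell(y)=\mathbb E[X\mid \ell X+Z=y]$, and put $\ell_k=\tilde\alpha_k/\tilde\beta_k$. Since $\mathbb E[Z\mid\ell X+Z=y]=y-\ell D_\ell(y)$,
$$K_k(y)=\beta_{k+1}\,y/\tilde\beta_k+(\alpha_{k+1}-\beta_{k+1}\ell_k)\,D_{\ell_k}(y/\tilde\beta_k).\tag{2}$$

### 2.2 Targets and Discrepancies

A **smoothed target** is $q=\mu*\mathcal N(0,s^2I_d)$, where $s>0$ and $\mu$ has compact support. Gaussian mixtures with a common isotropic covariance and two-moon data with Gaussian noise are examples.

MMD denotes the maximum mean discrepancy for the kernel $\exp(-|x-x'|^2/(2\sigma^2))$, with any fixed $\sigma>0$. Functions in the unit ball of its reproducing kernel Hilbert space are $1/\sigma$-Lipschitz and have uniformly bounded second derivatives. In particular,
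$$\sigma\,\mathrm{MMD}\le W_1\le W_2.\tag{3}$$

## 3. Limits of Momentum in Koopman Path Matching

### 3.1 Why Is a Look-Ahead a Delay?

An $N$-step **averaging scheme** consists of levels $0=\ell_0\le\dots\le\ell_{N-1}<\ell_N=\infty$ and probability vectors $(p_{kj})_{j\le k}$. Starting from $\bar y_0=z$, it computes
$$\hat x_k=D_{\ell_k}(\bar y_k),\qquad \bar y_{k+1}=\bar y_k+(\ell_{k+1}-\ell_k)\sum_{j\le k}p_{kj}\hat x_j ,\tag{4}$$
where the second update is made for $k\le N-2$. Its output is $S(z)=\sum_jp_{N-1,j}\hat x_j$. The scheme is **memoryless** if all $p_{kk}=1$, which is DDIM.

**Lemma 1.** *Under (H1) and (H2), the sampler (1) is an $N$-step averaging scheme whose levels and weights do not depend on $q$ or $z$.*

*Proof.* For $k<N$ put $\lambda_k=\alpha_k/\beta_k$, $\bar x_k=x_k/\beta_k$ and $\bar y_k=y_k/\tilde\beta_k$. For $j<k$,
$$x_{j+1}-x_j=\beta_{j+1}(\bar x_{j+1}-\bar x_j)+(\beta_j-\beta_{j+1})(\bar x_k-\bar x_j)+(\beta_{j+1}-\beta_j)\bar x_k .$$
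Substitution in (1) gives
$$\bar y_k=\bar x_k+\sum_{i<k}\gamma_{ki}(\bar x_{i+1}-\bar x_i),\qquad 
\gamma_{ki}=\frac{\eta_{ki}\beta_{i+1}+\sum_{j\le i}\eta_{kj}(\beta_j-\beta_{j+1})}{\tilde\beta_k}\ge0 .$$
The same algebra applied to $\alpha_k=\beta_k\lambda_k$ gives $\ell_k=\lambda_k+\sum_{i<k}\gamma_{ki}(\lambda_{i+1}-\lambda_i)$. By (2), for $k\le N-2$,
$$\bar x_{k+1}=\bar y_k+(\lambda_{k+1}-\ell_k)\hat x_k ,$$
and $\lambda_{k+1}\ge\ell_k$ by (H2).

By induction, $\bar x_{k+1}-\bar x_k$ is a nonnegative combination of $\hat x_0,\dots,\hat x_k$ with total weight $\lambda_{k+1}-\lambda_k$. Therefore
$$\bar y_{k+1}-\bar y_k=(\lambda_{k+1}-\ell_k)\hat x_k+\sum_{i\le k}\gamma_{k+1,i}(\bar x_{i+1}-\bar x_i)$$
is such a combination with total weight $\ell_{k+1}-\ell_k$. This is (4). Finally, (2) gives $x_N=\hat x_{N-1}$. ∎

Thus nonnegative momentum can only replace the newest denoiser output by an average that includes older ones.

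We will also use a scaling rule. If $X=sX'$, the output of a scheme for $X$ is $s$ times the output for $X'$ with levels $s\ell_k$ and the same weights.

### 3.2 Gaussian Targets

For $q=\mathcal N(0,s^2I)$, each denoiser is a scalar multiple of the identity. We can therefore write
$$S(z)=(1-\varepsilon_s)\,s\,z ,$$
and we call $\varepsilon_s$ the **deficiency** of the scheme at scale $s$. Put $\delta_N=1-\cos^N\frac{\pi}{2N}$. The bounds $1-x^2/2\le\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ give
$$\frac1{2N}\le\delta_N\le\frac{\pi^2}{8N},\qquad N\delta_N\to\frac{\pi^2}{8}.$$

**Theorem 1 (Exact optimum).** *For every $N$-step averaging scheme, with $\theta_k=\arctan(s\ell_k)$,*
$$1\ \ge\ \varepsilon_s\ \ge\ 1-\prod_{k<N}\cos(\theta_{k+1}-\theta_k)\ \ge\ \delta_N .\tag{5}$$
*The third expression is the deficiency of the memoryless scheme with the same levels. For every Gaussian target with covariance $\Sigma$,*
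$$W_2(q_S,q)\ge\delta_N\sqrt{\operatorname{tr}\Sigma}.$$
*For $\Sigma=s^2I$, equality is attained on the straight bridge without momentum.*

*Proof.* By scaling and linearity, take $s=1$, $d=1$ and $z=1$. Then $D_\ell(y)=\ell y/(1+\ell^2)$. Let $c_k=\prod_{i<k}\cos(\theta_{i+1}-\theta_i)$. Induction in (4) shows that the memoryless scheme has
$$\bar y_k^\circ=c_k/\cos\theta_k,\qquad \hat x_k^\circ=c_k\sin\theta_k .$$
These denoiser outputs are nondecreasing, because
$$\hat x^\circ_{k+1}-\hat x^\circ_k=c_k\cos\theta_{k+1}\sin(\theta_{k+1}-\theta_k)\ge0 .$$

Now take arbitrary weights, and suppose that $0\le\bar y_j\le\bar y_j^\circ$ for $j\le k$. Then $0\le\hat x_j\le\hat x_j^\circ\le\hat x_k^\circ$, so (4) gives $0\le\bar y_{k+1}\le\bar y^\circ_{k+1}$. It follows that $0\le S(1)\le\hat x^\circ_{N-1}=c_N$, where we used $\theta_N=\pi/2$. Concavity of $\log\cos$ gives $c_N\le\cos^N\frac\pi{2N}$, which proves (5).

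For a general Gaussian, (4) reproduces the mean and decouples along the eigenvectors of $\Sigma$. If the nonzero eigenvalues are $s_i^2$, then $W_2^2=\sum_i\varepsilon_{s_i}^2s_i^2$. For $\Sigma=s^2I$, equality holds with no momentum and $t_k/(1-t_k)=s^{-1}\tan\frac{k\pi}{2N}$. ∎

**Remark 1.** The optimality of equal angles among memoryless schemes is due to Sabour et al. (2024). Theorem 1 adds that no averaging scheme does better.

### 3.3 Every Smoothed Target

The preceding comparison uses that denoiser outputs increase along a trajectory, which fails for multimodal targets. Nevertheless, the number $\varepsilon_s$ still determines the size of the error.

**Theorem 2 (The Gaussian error governs every smoothed target).** *Let $q=\mu*\mathcal N(0,s^2I)$ be a smoothed target. There are $c,C>0$ and a point $x_\star$, depending only on $q$ and $\sigma$, with the following property. For $f(x)=\exp(-|x-x_\star|^2/(2\sigma^2))$ and every averaging scheme with any number of steps,*
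$$\int f\,dq-\int f\,dq_S\ \ge\ c\,\varepsilon_s,\qquad W_2(q_S,q)\le C\varepsilon_s .\tag{6}$$
*Hence MMD, $W_1$ and $W_2$ are all comparable to $\varepsilon_s$. Every $N$-step sampler satisfying (H1) and (H2) has*
$$\min\{\mathrm{MMD},\ \mathrm{TV},\ W_1/\sigma\}\ge\frac c{2N},\qquad \mathrm{KL}\ge\frac{c^2}{2N^2},$$
*with KL taken in either order. The best MMD, $W_1$ and $W_2$ errors of such samplers are $\Theta(1/N)$.*

By scaling we may assume $s=1$, and we write $\varepsilon=\varepsilon_1$. Let $R$ be the largest norm of a point of $\operatorname{supp}\mu$. Choose a unit vector $\omega$ with $R\omega\in\operatorname{supp}\mu$.

**Lemma 2.** *There are constants $A,\rho>0$ and a map $T$ with $T(Z)\sim q$, all depending only on $\mu$, such that every averaging scheme satisfies:*

- *(a) $|T(z)-z|\le R$ and $|S(z)-(1-\varepsilon)z|\le R$ for all $z$;*
- *(b) $|T(z)-S(z)|\le A\varepsilon(1+|z|)$ for all $z$;*
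- *(c) $\langle\omega,T(z)-S(z)\rangle\ge\varepsilon|z|/2$ whenever $|z|\ge1/\rho$ and $\big|z/|z|-\omega\big|\le\rho$.*

*Proof.* Constants in this proof depend only on $\mu$, and primes denote $d/d\ell$. Put
$$\nu=\sqrt{1+\ell^2},\qquad u=\ell/\nu,\qquad a=\ell/\nu^2,\qquad\theta=\arctan\ell .$$
Then $\nu'=u=a\nu$, $u'=\nu^{-3}$ and $\theta'=\nu^{-2}=1-u^2$.

*Step 1: the exact flow.* Let $M\sim\mu$ be independent of $Z$. Let $m(u,w)$ and $V(u,w)$ be the mean and covariance of $M$ given $uM+Z=w$. This conditional law is proportional to
$$\exp\big(u\langle w,M\rangle-u^2|M|^2/2\big)\,\mu(dM).\tag{7}$$
Thus $|m|\le R$, $0\preceq V\preceq R^2I$, $\nabla_wm=uV$ and $\partial_um=Vw+O(1)$. Conditioning first on $M$ gives
$$D_\ell(y)=ay+\nu^{-2}m(u,y/\nu).\tag{8}$$

Let $w^*$ solve $dw^*/du=m(u,w^*)$ with $w^*(0)=z$, and set $T(z)=w^*(1)$. The field $m$ is bounded and Lipschitz in $w$, and it is the flow matching velocity of the path $uM+Z$ (Lipman et al., 2022). Hence $T(Z)\sim q$ and $|w^*-z|\le R$.

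The curve $y^*=\nu w^*$ satisfies $(y^*)'=D_\ell(y^*)=:D^*$. Differentiating $D^*=uw^*+(1-u^2)m(u,w^*)$ yields
$$\frac{dD^*}{du}=\big(I+(1-u^2)V(u,w^*)\big)z+O(1).\tag{9}$$

*Step 2: the sampler as a delay equation.* For a function $\psi$ of $\ell$, define
$$\mathcal A[\psi](\ell)=\sum_{j\le k}p_{kj}\,\psi(\ell_j),\qquad \ell_k\le\ell<\ell_{k+1}.$$
Let $y(\ell)$ solve $y'=\mathcal A[D_\ell(y)]$ with $y(0)=z$. Then $y(\ell_k)=\bar y_k$, and $y/\nu\to S(z)$ as $\ell\to\infty$. On $[\ell_k,\ell_{k+1})$, the operator $\mathcal A$ uses only values at $\ell_0,\dots,\ell_k$, with nonnegative weights. All comparisons below therefore follow by induction on $k$.

Let $g'=\mathcal A[ag]$ with $g(0)=1$. This is the same scheme for a standard Gaussian target, so $g/\nu\to1-\varepsilon$. Its error $G=\nu-g$ satisfies
$$G'=\Lambda+\mathcal A[aG],\qquad G(0)=0,\qquad \Lambda:=u-\mathcal A[u]\ge0.\tag{10}$$
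Thus $G$ is nonnegative and nondecreasing, and $G/\nu\to\varepsilon$.

By (8), $(y-gz)'=\mathcal A[a(y-gz)+\nu^{-2}m(u,y/\nu)]$. Since $a\ell+\nu^{-2}=1$, induction gives
$$|y-gz|\le R\ell .\tag{11}$$
Dividing by $\nu$ and letting $\ell\to\infty$ completes (a).

*Step 3: the error equation.* Put $e=y^*-y$ and $\Delta m=m(u,y^*/\nu)-m(u,y/\nu)$. Then $|\Delta m|\le\min\{2R,R^2|e|\}$, and
$$e'=D^*-\mathcal A[D^*]+\mathcal A[ae]+\mathcal A[\nu^{-2}\Delta m].$$
A scheme may reuse an early level for a long time, so $\mathcal A[\nu^{-2}]$ need not be integrable. We therefore split $\nu(\ell_j)^{-2}=\nu(\ell)^{-2}+u(\ell)^2-u(\ell_j)^2$. This gives
$$e'=F+\mathcal A[ae]+\nu^{-2}\mathcal A[\Delta m],\qquad \big|F-(D^*-\mathcal A[D^*])\big|\le4R\Lambda .\tag{12}$$
Integrating (9) from $u(\ell_j)$ to $u(\ell)$ and averaging shows that $|F|\le C_0(1+|z|)\Lambda$.

Let $H=C_0(1+|z|)e^{R^2\theta}G$. Since $\theta$ and $H$ are nondecreasing, (10) gives
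$$H'\ge C_0(1+|z|)\Lambda+\mathcal A[aH]+R^2\nu^{-2}\mathcal A[H].$$
Comparison with (12) yields $|e|\le H$. With $A=C_0e^{\pi R^2/2}$,
$$|e|\le A(1+|z|)\,G.\tag{13}$$
Dividing by $\nu$ and letting $\ell\to\infty$ proves (b).

*Step 4: the posterior concentrates in direction $\omega$.* We claim that
$$\sup_{0\le u\le1}u\|V(u,w)\|\to0\qquad\text{as }|w|\to\infty,\quad w/|w|\to\omega.\tag{14}$$
Fix $u_0>0$. The values $u\le u_0$ contribute at most $u_0R^2$.

The point $R\omega$ is the unique maximizer of $\langle\omega,\cdot\rangle$ on $\operatorname{supp}\mu$. Given a neighborhood $U$ of it, choose $\iota>0$ with $\langle\omega,M\rangle\le R-3\iota$ on $\operatorname{supp}\mu\setminus U$. For $u\ge u_0$ and $w/|w|$ close enough to $\omega$, the law (7) gives the complement of $U$ mass at most
$$\frac{e^{R^2/2-\iota u_0|w|}}{\mu\{M:\langle\omega,M\rangle>R-\iota\}} .$$
The denominator is positive, so this tends to zero. Since $U$ and $u_0$ are arbitrary, (14) follows.

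*Step 5: the sign of the error.* Let $z$ be as in (c). We show that, if $\rho$ is small enough, then for all $\ell$,
$$\langle\omega,F\rangle\ge\tfrac34|z|\Lambda,\qquad|\Delta m|\le\frac{|z|\,G}{2\pi}.\tag{15}$$
Since $V\succeq0$, (9) and (12) give $\langle\omega,F\rangle\ge\big(|z|(1-(1+R^2)\rho)-O(1)\big)\Lambda$. This implies the first inequality.

For the second, suppose first that $G\le\nu/2$, so that $g/\nu\in[\frac12,1]$. By (11), each point of the segment from $y/\nu$ to $w^*$ is within $R$ of $rz$ for some $r\in[\frac12,1]$. For small $\rho$, (14) gives $u\|V\|\le1/(4\pi A)$ on this segment. Then (13) gives $|\Delta m|\le(1+|z|)G/(4\pi)$. If instead $G>\nu/2$, then $|\Delta m|\le2R\le4RG$. Both bounds imply (15) for small $\rho$, and this choice of $\rho$ does not depend on the scheme.

By (12), (15) and the monotonicity of $G$, the function $E=\langle\omega,e\rangle$ satisfies
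$$E'\ge\tfrac34|z|\Lambda+\mathcal A[aE]-\frac{|z|G}{2\pi\nu^2}.$$
By (10), the function $\underline H=|z|\big(\frac34-\frac{\theta}{2\pi}\big)G$ satisfies the reverse inequality, because the factor in parentheses is decreasing and at most $\frac34$. Both functions vanish at $0$. Hence $E\ge\underline H\ge|z|G/2$, and (c) follows as before. ∎

*Proof of Theorem 2.* Lemma 2(b) gives the upper bound in (6). For the lower bound, take $x_\star=L\omega$ with $L\ge1$ large. The constants below do not depend on $L$ or on the scheme.

For $r\in[0,1]$ put
$$P_r=\exp\Big(-\frac{L^2}{2(\sigma^2+r^2)}\Big),\qquad \zeta=z-\frac{rL}{\sigma^2+r^2}\,\omega .$$
Let $\varphi$ be the standard Gaussian density. Completing the square shows that, whenever $|x-rz|\le R$,
$$f(x)\varphi(z)=P_r\exp\Big(-\tfrac12(1+r^2/\sigma^2)|\zeta|^2+O(L+|\zeta|)\Big).\tag{16}$$

*Case $\varepsilon\ge\frac12$.* Lemma 2(a) and (16) give $\mathbb Ef(T(Z))\ge P_1e^{-C_1L}$ and $\mathbb Ef(S(Z))\le P_{1/2}e^{C_1L}$. For large $L$, the difference is at least $\frac12P_1e^{-C_1L}$. This suffices, since $\varepsilon\le1$.

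*Case $\varepsilon<\frac12$.* For $\lambda\in[0,1]$, let $S_\lambda=S+\lambda(T-S)$ and $r=1-(1-\lambda)\varepsilon\in[\frac12,1]$. Then $|S_\lambda(z)-rz|\le R$, and
$$\frac{d}{d\lambda}\mathbb Ef(S_\lambda(Z))=\sigma^{-2}\int f(S_\lambda)\,Q\,\varphi\,dz,\qquad Q=\langle L\omega-S_\lambda,\,T-S\rangle .$$
If $|\zeta|\le L^{3/4}$ and $L$ is large, then $z$ lies in the region of Lemma 2(c), and $|z|$ is comparable to $L$. Moreover,
$$L\omega-S_\lambda=\frac{\sigma^2L}{\sigma^2+r^2}\,\omega+O(L^{3/4}).$$
Parts (b) and (c) therefore give $Q\ge\varepsilon(c_2L^2-C_2L^{7/4})\ge\varepsilon$ on this set. For all $z$, part (b) gives $|Q|\le C_2\varepsilon(L+|\zeta|)^2$.

We keep the contribution of $|\zeta|\le1$ and subtract that of $|\zeta|>L^{3/4}$. By (16), for large $L$,
$$\frac{d}{d\lambda}\mathbb Ef(S_\lambda(Z))\ge\sigma^{-2}\varepsilon P_r\big(e^{-C_3L}-e^{-L^{3/2}/4}\big)\ge\tfrac12\sigma^{-2}P_0e^{-C_3L}\,\varepsilon .$$
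Fix one $L$ that works in both cases, and integrate over $\lambda$. This proves (6).

The function $f$ takes values in $[0,1]$ and has norm one in the kernel space. The remaining claims follow from (3), Pinsker's inequality, Lemma 1 and Theorem 1. ∎

**Remark 2 (Significance).** (i) One fixed observable $f$ detects the error of all these samplers, and always with the same sign. (ii) By (5) and (6), deleting the memory of a scheme increases its MMD or Wasserstein error by at most a factor independent of the scheme. (iii) The theorem also covers DDIM with any moving average of denoiser outputs. (iv) The constant $c$ comes from a tail event and may be very small. It is not claimed to be uniform in $q$.

### 3.4 Comparison with Flow Matching

On the straight bridge, let $v(t,x)=\mathbb E[X-Z\mid tX+(1-t)Z=x]$. With one-step momentum, $Y_k$ is the bridge point at time $\tilde t_k=t_k+\eta_k(t_k-t_{k-1})$. Hence
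$$K_k(y)=y+(t_{k+1}-\tilde t_k)\,v(\tilde t_k,y).\tag{17}$$
Without momentum, this is the Euler sampler of flow matching.

For a smoothed target, put $\varsigma^2=t^2s^2+(1-t)^2>0$. Then $v=(\dot\varsigma/\varsigma)(x-t\bar m)+\bar m$, where $\bar m$ is the mean of $\mu$ tilted by $\exp\big((t\langle x,M\rangle-t^2|M|^2/2)/\varsigma^2\big)$. On every compact time interval, $v$ is therefore smooth and globally Lipschitz in $x$, and its derivatives grow at most polynomially.

Let $\Phi_{t,t'}$ be the flow of $v$, so that $\Phi_{0,1}(Z)\sim q$, and put $\dot v=\partial_tv+(\nabla v)v$. In the next two proofs, the constants in pathwise $O(\cdot)$ terms are polynomial in $|z|$, so the same bounds hold in $L^2$.

**Theorem 3 (The cost of constant momentum).** *Let $q$ be a smoothed target. Use the straight bridge with $t_k=k/N$ and $\eta_k=\eta\in[0,1)$ for $k\ge1$. There is $\Gamma>0$, depending only on $q$ and $\sigma$, such that for each fixed $\eta$,*
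$$\mathrm{MMD}(q_S,q)=\kappa(\eta)\frac{\Gamma}{N}+O(N^{-2}),\qquad \kappa(\eta)=1+\frac{2\eta^2}{1-\eta}.$$

*Proof.* Let $\tau=1/N$ and $\Delta_k=x_{k+1}-x_k$. By (17),
$$\Delta_k=\eta\Delta_{k-1}+(1-\eta)\tau v(t_k+\eta\tau,y_k).$$
Thus $|\Delta_k|\le C\tau(1+\max_{j\le k}|x_j|)$, and Grönwall's inequality gives $x_k=O(1)$ and $\Delta_k=O(\tau)$.

Put $\chi=\eta/(1-\eta)$, $\xi_k=x_k+\chi\Delta_{k-1}$ and $t_k^+=t_k+\chi\tau$. Then, exactly,
$$\xi_{k+1}=\xi_k+\tau\,v\big(t_k^+-\eta\chi\tau,\ \xi_k-\eta\chi\Delta_{k-1}\big).\tag{18}$$
The residual $r_k=\Delta_{k-1}-\tau v(t_k^+,\xi_k)$ satisfies $r_1=O(\tau^2)$ and $r_{k+1}=\eta r_k+O(\tau^2)$, so $r_k=O(\tau^2)$. Since $\frac12+\eta\chi=\frac\kappa2$, Taylor expansion of (18) gives
$$\xi_{k+1}=\Phi_{t_k^+,t_{k+1}^+}(\xi_k)-\tfrac\kappa2\tau^2\,\dot v(t_k^+,\xi_k)+O(\tau^3).$$

At the two ends, $\xi_1=\Phi_{0,t_1^+}(z)+O(\tau^2)$ and $x_N=\Phi_{t_N^+,1}(\xi_N)+O(\tau^2)$. Summing the local errors first gives $\xi_k=\Phi_{0,t_k^+}(z)+O(\tau)$. Telescoping $\Phi_{t_k^+,1}(\xi_k)$ then gives
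$$x_N=\Phi_{0,1}(z)-\kappa\tau\,\Psi(z)+O(\tau^2),\qquad \Psi(z)=\frac12\int_0^1\big(\nabla\Phi_{t,1}\,\dot v(t,\cdot)\big)(\Phi_{0,t}(z))\,dt .$$
The expansion follows with $\Gamma=\sup_\psi\mathbb E\langle\nabla\psi(\Phi_{0,1}(Z)),\Psi(Z)\rangle$, where $\psi$ ranges over the unit ball of the kernel space. If $\Gamma$ were zero, the MMD would be $O(N^{-2})$, contradicting Theorem 2. ∎

**Remark 3.** The coefficient $\kappa$ already appears, up to normalization, in the modified equation of Kovachki and Stuart (2021). For $\eta=0$ the expansion is classical; see also Hurault et al. (2026). The new point is that $\Gamma>0$ for every smoothed target. Each fixed $\eta>0$ is therefore strictly worse than $\eta=0$ for all large $N$.

### 3.5 Acceleration by Negative Momentum

By Theorem 2, a faster sampler must be able to reduce the weight already given to a denoiser output, as second-order solvers do (Lu et al., 2022). An arbitrarily small negative momentum is enough for this, with the training loss unchanged.

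**Theorem 4 (The threshold is at zero).** *For every $b\in(0,\frac12]$ and every $N$, there is an $N$-step sampler on the straight bridge, with one-step momenta in $[-b,1)$ and satisfying (H2), such that for every smoothed target,*
$$W_2(q_S,q)\le\frac{C(q)}{(bN)^2}.$$

*Proof.* Let $J=\lceil1/b\rceil$, $n=\lceil N/(J+2)\rceil$ and $h=1/n$, so that $h\le\frac{5}{2bN}$. Since $2\le\frac1{2b(1-b)}\le J$, there is $\varrho\in(0,1)$ with
$$1+\varrho+\dots+\varrho^J=\frac1{2b(1-b)} .$$
From a state $x$ at time $t$, run the following block, computed by (17).

1. Advance the grid to $t+h$ with momentum $0$. The new state is $x+hv_0$, where $v_0=v(t,x)$.
2. Keep the grid at $t+h$ and use momentum $-b$. The increment is $bh(v_1-v_0)$, where $v_1=v\big(t+(1-b)h,\ x+(1-b)hv_0\big)$.
3. Keep the grid at $t+h$ for $J$ more steps with momentum $\varrho$. Each $K_k$ is now the identity, so each increment is $\varrho$ times the previous one.

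The block returns
$$x+hv_0+\frac{h}{2(1-b)}(v_1-v_0)=x+hv_0+\frac{h^2}2\dot v(t,x)+O(h^3).$$
This is a classical second-order Runge–Kutta step. The remainder is uniform in $b$, since $1-b\in[\frac12,1)$.

Run $n-1$ blocks, which takes at most $N-1$ steps. Add idle steps with zero momentum until $N-1$ steps are used, and finish with one Euler step from $1-h$ to $1$. Every look-ahead time is below $1$ and at most the next grid time, so (H2) holds. The total error is $O(nh^3+h^2)=O(h^2)$. ∎

## 4. Examples

The following examples are exact calculations.

*The published parameters.* Zhang et al. (2026) use $\tau=0.05$ and $\eta=0.25$. With $N=20$, every sampler satisfying (H1) and (H2) loses at least the fraction $\delta_{20}\approx0.0599$ of each Gaussian standard deviation. Also $\kappa(1/4)=7/6$, so this momentum increases the leading MMD error by one sixth on every smoothed target.

*Starts that differ from training.* Their Algorithm 2 draws both $x_0$ and $x_{-\tau}$ from $\mathcal N(0,I)$. Suppose that the draws are independent and that training extends the straight bridge to time $-\tau$. Then (18) holds from $k=0$, with $\Delta_{k-1}=O(\eta^k+\tau)$. Hence $x_N\to\Phi_{0,1}(\xi_0)$, where
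$$\xi_0=\frac{x_0-\eta x_{-\tau}}{1-\eta}\sim\mathcal N\Big(0,\frac{1+\eta^2}{(1-\eta)^2}I\Big).$$
For $\eta=1/4$ the variance is $17/9$. Since $\Phi_{0,1}$ is a bijection, the limit law is not $q$.

Taking $x_{-\tau}=x_0$ with the same training instead perturbs the prior by $O(\tau)$. Such changes of prior lie outside our lower bounds. For a single isotropic Gaussian, rescaling the prior can offset the deficiency.

*Condition (H2) cannot be dropped.* Take $q=\mathcal N(0,I)$, $N=8$ and the straight bridge with $t_1=\dots=t_7=\frac12$. Let $\eta_1=\frac12$, $\eta_2=\dots=\eta_6=\varrho$ and $\eta_7=0$, where $\varrho\in(0,1)$ solves $1+\varrho+\dots+\varrho^5=5$. Then (17) gives $x_1=z/2$, $x_2=z/5$ and $x_8=x_7=-z$. The output law is exactly $q$, and only the step $k=1$ violates (H2).

*Smoothing cannot be dropped.* Let $q$ be uniform on $\{-1,1\}$. The memoryless two-step scheme returns $\tanh(\ell_1z)$, whose $W_2$ error tends to zero as $\ell_1\to\infty$.

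## 5. Conclusions

Under (H1) and (H2), the best sampling error of Koopman path matching is $\Theta(1/N)$ on each smoothed target, whatever the bridge, grid and memory. For isotropic Gaussians the optimum is known exactly and needs no momentum. Any amount of negative momentum removes the barrier.

These results concern exact regression in the state coordinates, and they do not address how fast a network trains. Nonlinear dictionaries, dependent couplings of noise and data, and the optimal dependence of $c$ on the target remain open.
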